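# Convergence of Assumed Density Filtering Q-learning and Its Stability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Assumed density filtering Q-learning (ADFQ) keeps a Gaussian belief on each Q-value and updates it by moment matching. Its existing convergence theorem covers two actions, assumes that the belief variances vanish, and describes only the limit of a single update. We prove almost sure convergence to the optimal Q-values for any number of actions, with no assumption on the evolution of the variances. For positive observation noise, it suffices that every state-action pair is visited infinitely often and that either the MDP is acyclic or the prior satisfies an explicit inequality. This inequality is sharp up to a factor depending on the discount and the number of actions: beyond it, ADFQ can diverge in a deterministic two-state MDP with zero rewards. We also obtain the asymptotic variances and the optimal worst-case exponent of the convergence rate. Finally, we show that the published closed-form approximation is inconsistent when the noise is positive, and we give a convergent correction of the same cost.

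## 1 Introduction

A Bayesian reinforcement learning agent carries a measure of uncertainty along with each value estimate. The uncertainty can direct exploration, and it can decide how far an observation moves the estimate. The second use removes the need for a learning rate schedule. It also means that the usual conditions on learning rates [2, 3] must be proved rather than imposed.

Methods of this kind include Bayesian Q-learning [4] and Kalman filter variants of temporal difference (TD) learning [5, 6]. Jeong, Zhang, Pappas and Lee [1] introduced ADFQ, which uses the whole distribution of the maximum of the next Q-beliefs. Their Theorem 1 concerns exact moment matching, and their Theorem 2 concerns a closed-form approximation. Both state that, with two actions and infinitely many visits, the mean update becomes the Q-learning update if the variances tend to zero. The hypothesis on the variances is supported numerically. Moreover, with observation noise the learning rate itself tends to zero, so agreement of the two updates in the limit does not transfer convergence from one to the other.

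Later guarantees concern other algorithms. They include posterior consistency for Bayesian Bellman operators [7], regret bounds for posterior sampling with variances prescribed by visit counts [8], and convergence of finite-horizon Gaussian process Q-learning with target variances in a prescribed range [9]. To our knowledge, no earlier result controls the coupled mean and variance recursion of ADFQ.

In this paper, we determine when that recursion is stable. Let $\sigma_0$ bound the prior standard deviations, let $B$ bound the prior means and the discounted returns, and let $\sigma_w$ be the noise level. For a fixed discount and number of actions, the deciding quantity is
$$\sigma_0^2(B+\sigma_0)/\sigma_w^3 .$$
When it is small, exact ADFQ converges in every finite MDP (Theorem 1). When it is large, both the means and the variances can be unbounded (Theorem 2). We then show that Theorem 2 of [1] fails for $\sigma_w>0$ (Proposition 1), and we repair the closed-form update (Theorem 3).

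Two ingredients are borrowed. Posterior moments are bounded by combining the Gaussian log-Sobolev and transport inequalities [10, 11], an approach related to that of Huggins et al. [12]. The exponent $\min(1/2,1-\gamma)$ in our rate is familiar from Q-learning with step size $1/n$ [13, 14].

## 2 Background

### 2.1 Assumed Density Filtering

Assumed density filtering alternates an application of Bayes' rule with a projection onto a parametric family [15]. For Gaussians, the projection keeps the mean and variance of the posterior. If the likelihood is not log-concave, an observation can increase the variance. The density of a maximum of Gaussians need not be log-concave, and this is the main difficulty below.

### 2.2 Q-learning

We consider a finite MDP with discount $\gamma\in(0,1)$, at most $A$ actions per state, and possibly random rewards with $|r|\le R$. Terminal states have no actions and value zero. The optimal Q-values solve
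$$Q^*(s,a)=\mathbb E\big[r+\gamma\max_b Q^*(s',b)\mid s,a\big].$$

We use the asynchronous model of [2, 3]. At time $t=0,1,\dots$, a *schedule* selects a pair $(s_t,a_t)$, possibly at random and depending on the past. Given the past and this selection, the reward and next state follow the law of that pair. This includes learning along a trajectory, with or without restarts.

Throughout, every pair is visited infinitely often almost surely. We write $N_t(s,a)$ for the number of visits before time $t$, $\|\cdot\|$ for the maximum norm, and $[x]_+=\max(x,0)$.

## 3 Bayesian Q-learning with Exact Moment Matching

### 3.1 Belief Updates on Q-values

The belief on $(s,a)$ at time $t$ is $\mathcal N(\mu_t(s,a),\sigma_t^2(s,a))$, and all prior variances are positive. Put $w=\sigma_w^2>0$. For one observed transition $(s,a,r,s')$, abbreviate
$$m=\mu_t(s,a),\quad v=\sigma_t^2(s,a),\quad y_b=r+\gamma\mu_t(s',b),\quad u_b=\gamma^2\sigma_t^2(s',b),$$
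$$y=\max_b y_b,\quad u=\max_b u_b,\quad \tau=v+w,\quad \alpha=v/\tau,\quad \theta=u/\tau .$$
Let $M$ be the maximum of independent variables with laws $\mathcal N(y_b,u_b)$. If $s'$ is terminal, set $M=y=r$ and $u=0$.

*Exact ADFQ* [1, Section 3] replaces $(m,v)$ by the mean and variance $(m',v')$ of the density
$$\hat p(q)\ \propto\ \mathcal N(q;m,v)\ \mathbb E\,\mathcal N(q;M,w).$$
The same formula is used when $s'=s$. The learning rate identified in [1] is $\alpha^+=v/(v+u_{b^+}+w)$, where $b^+$ maximizes $y_b$.

The noise can be separated exactly from the maximum. Define the tilted target law
$$\nu(dx)\ \propto\ e^{-(x-m)^2/2\tau}\,\Pr(M\in dx),$$
with mean $m_\nu$ and variance $v_\nu$. This is the noiseless ADFQ posterior for the prior $\mathcal N(m,v+w)$.

**Lemma 1.** *The exact update is*
$$m'=m+\alpha(m_\nu-m),\qquad v'=\alpha w+\alpha^2v_\nu=v-\alpha^2(\tau-v_\nu).\tag{1}$$

**Lemma 2.** *Let $\kappa=\sqrt{1+2\log A}$. For all values of the parameters,*
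$$\sqrt{(m_\nu-y)^2+v_\nu}\ \le\ \rho:=(1+\theta)\kappa\sqrt u+\theta\,|m-y| .\tag{2}$$

No gap between the action values is needed. The last term in (2) reflects a feedback: a large TD error can enlarge the variance, and a large variance can raise later targets. All proofs are given in the Appendix.

### 3.2 Convergence to Optimal Q-values

Define
$$\bar\sigma_t=\max_{s,a}\sigma_t(s,a),\qquad B_t=\max\Big(\|\mu_t\|,\frac R{1-\gamma}\Big),\qquad \Lambda_t=\frac{\bar\sigma_t^2}{\sigma_w^3}\Big(B_t+\frac{\kappa^3\bar\sigma_t}{1-\gamma}\Big).$$

**Theorem 1.** *Run exact ADFQ with $\sigma_w>0$ and any number of actions. The following statements hold almost surely.*

*(i) These three properties are equivalent:*

- *(a) $\bar\sigma_t\to0$;*
- *(b) $\Lambda_t\le1/16$ for some $t$;*
- *(c) $\mu_t\to Q^*$, and $N_t(s,a)\,\sigma_t^2(s,a)\to\sigma_w^2$ for every pair.*

*(ii) They hold in every MDP if $\Lambda_0\le1/16$. They hold for every prior if the transition graph is acyclic.*

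*(iii) When they hold, the update at time $t$ satisfies*
$$m'=(1-\alpha^+)m+\alpha^+\big(r+\gamma\max_b\mu_t(s',b)+O(\bar\sigma_t)\big).$$
*If also each $N_t(s,a)/t$ has a positive limit, then*
$$\|\mu_t-Q^*\|=O(t^{-\eta})\qquad\text{for every }0<\eta<\min(1/2,\,1-\gamma).$$
*The implied constants may depend on the sample path.*

Thus the variance hypothesis of [1] is equivalent to an inequality that can be observed at a finite time. A large enough $\sigma_w$ or a small enough prior variance guarantees it from the start. The acyclic case includes every finite-horizon problem whose state records the time step.

A cap on $v_\nu$ removes the condition altogether.

**Corollary 1.** *Replace $v_\nu$ in (1) by $\min(v_\nu,\tau/2)$. Then (c) and the conclusions of (iii) hold almost surely for every MDP, every prior and every $\sigma_w>0$. The cap is active only finitely often.*

### 3.3 Sharpness of the Threshold

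For the unmodified update, infinitely many visits are not enough.

**Theorem 2.** *Fix $\gamma\in(0,1)$. For every sufficiently large $K$, there are a constant $C=C(\gamma,K)$ and a deterministic two-state MDP, with zero rewards and at most $K$ actions per state, with the following property. Whenever $B\ge0$, $\sigma_0>0$ and*
$$\sigma_0^2(B+\sigma_0)\ge C\sigma_w^3,$$
*there are a prior with $\|\mu_0\|\le B$ and $\bar\sigma_0\le\sigma_0$, and a deterministic schedule visiting every pair infinitely often, for which exact ADFQ satisfies*
$$\limsup_t\|\mu_t\|=\limsup_t\bar\sigma_t=\infty .$$
*If $\sigma_0\ge C\sigma_w$, the prior can be $\mathcal N(0,\sigma_0^2)$ at every pair.*

For fixed $\gamma$ and $K$, Theorems 1 and 2 match up to a constant factor over all $B$, $\sigma_0$ and $\sigma_w$. In the last case of Theorem 2, the means even start at $Q^*=0$.

## 4 Analytic ADF Parameter Estimates

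### 4.1 The Published Approximation

The closed-form algorithm of [1, Sections 4.1–4.2] can be written as follows. For each next action $b$, let $q_b$ minimize
$$J_b(q)=\frac{(q-m)^2}{2v}+\frac{(q-y_b)^2}{2(u_b+w)}+\sum_{c\ne b}\frac{[y_c-q]_+^2}{2u_c},\tag{3}$$
and set
$$\frac1{v_b}=\frac1v+\frac1{u_b+w}+\sum_{c\ne b:\ y_c>q_b}\frac1{u_c},\qquad \omega_b\propto\sqrt{\frac{v_b}{u_b+w}}\ e^{-J_b(q_b)},\qquad \sum_b\omega_b=1.\tag{4}$$
The new belief has the mean and variance of the mixture $\mathcal G(m,v,w)=\sum_b\omega_b\,\mathcal N(q_b,v_b)$. At a terminal state the exact Gaussian update is used.

These formulas were derived for $w\ll u_b$, whereas learning leads to $u_b\ll w$. In that regime the sum in (3) treats a single noisy target as an almost certain lower bound.

For example, take $m=0$, $(y_1,y_2)=(2,1)$ and $v=u_1=u_2\to0$, with $w$ fixed. Then $(q_1,q_2)\to(1/2,1)$, so $\liminf m'\ge1/2$. The Q-learning update tends to $0$, since $\alpha^+\to0$. This discrepancy also changes the long-run behavior.

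**Proposition 1.** *There is an acyclic MDP with two actions per nonterminal state in which the published update has $\Pr(\mu_t\to Q^*)=0$ for every $\sigma_w>0$, every prior and every schedule. In one instance, all variances tend to zero while a mean tends to $1$ and its optimal value is $0$.*

### 4.2 A Corrected Update and Its Convergence

Lemma 1 shows that the noise needs no approximation. It is enough to apply the noiseless formulas of [1] to $\nu$.

> **Algorithm 1: corrected analytic update**
> 1. Observe $(s,a,r,s')$, and set $\tau=v+w$ and $\alpha=v/\tau$.
> 2. Compute the mean $m_\nu$ and variance $v_\nu$ of $\mathcal G(m,\tau,0)$. If $s'$ is terminal, use $(r,0)$.
> 3. Update $(m,v)$ by (1).

The cost remains $O(A^2)$ per update.

**Lemma 3.** *The moments computed by Algorithm 1 satisfy (2).*

**Theorem 3.** *Theorem 1 and Corollary 1 hold for Algorithm 1. In addition, if $\sigma_w\ge B_0$, then (a)–(c) hold almost surely for Algorithm 1 whatever the prior variances.*

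By Theorem 2, the last assertion is false for exact moment matching.

## 5 Examples in Discrete MDPs

**Divergence.** The MDP of Theorem 2 has states $0$ and $1$. State $0$ has a self-loop and an action leading to state $1$. State $1$ has $K$ actions, all leading to state $0$. The schedule arranges for the two actions at state $0$ to explain an observation equally well, which gives large variances to the beliefs at state $1$. The maximum of those $K$ beliefs then supplies a higher target, and the cycle repeats at a larger scale.

**Inconsistency.** In the MDP of Proposition 1, both actions at $s_0$ lead to $s_1$ with a reward of $\pm1$, each with probability $1/2$. The two actions at $s_1$ terminate with rewards $0$ and $-c$, for any fixed $c\in[0,1/4]$. Hence $Q^*(s_0,\cdot)=0$.

**The rate exponent.** For a single self-loop with zero reward, the update is conjugate and the variance vanishes. We have $m'=(1-(1-\gamma)\alpha^+)m$ with $\alpha^+\sim1/t$, so $|\mu_t|=t^{-(1-\gamma)+o(1)}$ if $\mu_0\ne0$. For a single terminating action with fair rewards $\pm1$, $\mu_t$ is a shrunken sample mean and is not $O(t^{-1/2})$. The exponent in Theorem 1 therefore cannot be increased.

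**Zero noise.** Take a single self-loop with fair rewards $\pm1$ and $\sigma_w=0$. Then $v'=\gamma^2v/(1+\gamma^2)$, so the variance vanishes. However, $m'-m=(r-(1-\gamma)m)/(1+\gamma^2)$, so the mean almost surely does not converge. Theorem 1 needs $\sigma_w>0$.

## 6 Discussion

**Convergence to $Q^*$.** Exact ADFQ converges for any number of actions below an explicit threshold, and for every prior in acyclic MDPs. Its learning rate is then asymptotic to the reciprocal of the visit count.

**Treatment of the noise.** The inconsistency in Proposition 1 comes from the placement of $\sigma_w^2$. Adding it to the prior variance and then applying (1) removes the problem.

**Scope of the lower bound.** Theorem 2 uses many actions and a designed order of updates, as is possible with a simulator or a replay buffer. That order is not a single trajectory. We do not determine whether the uncapped update can fail with two actions, or under uniformly random exploration. We also do not claim that the dependence of $\Lambda_t$ on $\gamma$ and $A$ is optimal.

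# Appendix

## A Mean and Variance of the Posterior

### A.1 Lemma 1

Completing the square gives
$$\mathcal N(q;m,v)\,\mathcal N(q;x,w)=\mathcal N(x;m,\tau)\,\mathcal N\big(q;\,m+\alpha(x-m),\,\alpha w\big).$$
Hence $\hat p$ is the mixture of $\mathcal N(m+\alpha(x-m),\alpha w)$ over $x\sim\nu$. Its mean and variance are given by (1). ∎

### A.2 Lemma 2

The terminal case is trivial. Otherwise let $P$ be the standard Gaussian measure on $\mathbb R^n$, where $n\le A$ is the number of next actions. Write $M(\xi)=\max_b(y_b+\sqrt{u_b}\,\xi_b)$, which is $\sqrt u$-Lipschitz.

The Gaussian Poincaré inequality and the standard bound on Gaussian maxima [16] give $\operatorname{Var}M\le u$ and $0\le\mathbb EM-y\le\sqrt{2u\log A}$. Thus
$$\|M-y\|_{L^2(P)}\le\kappa\sqrt u .$$

If $d\tilde P=f\,dP$ is a probability measure with $\sqrt f$ positive, bounded and Lipschitz, the inequalities of Talagrand [11] and Gross [10] state that
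$$W_2^2(\tilde P,P)\le2\,\mathrm{KL}(\tilde P\|P)\le\int|\nabla\log f|^2\,d\tilde P .$$
Here $W_2$ is the quadratic Wasserstein distance. Take $f\propto e^{-(M-m)^2/2\tau}$, so that $M$ has law $\nu$ under $\tilde P$. Then
$$W_2(\tilde P,P)\le\frac{\sqrt u}\tau\|M-m\|_{L^2(\tilde P)}\le\frac{\sqrt u}\tau\|M-m\|_{L^2(P)} .$$
The second inequality holds because $f$ is a decreasing function of $(M-m)^2$. An optimal coupling now gives
$$\|M-y\|_{L^2(\tilde P)}\le\kappa\sqrt u+\sqrt u\,W_2(\tilde P,P)\le\kappa\sqrt u+\theta\big(\kappa\sqrt u+|m-y|\big),$$
which is (2). ∎

### A.3 Lemma 3

Again assume that $s'$ is not terminal. Use (3)–(4) with $(v,w)$ replaced by $(\tau,0)$. Then
$$J_b(q)=J(q)+\frac{[q-y_b]_+^2}{2u_b},\qquad\text{where}\quad J(q)=\frac{(q-m)^2}{2\tau}+\sum_c\frac{[y_c-q]_+^2}{2u_c}.$$
Let $\bar q$ minimize $J$ on $(-\infty,y]$. Strong convexity on this half-line gives
$$J(q)\ge J(\bar q)+(q-\bar q)^2/2u\qquad(q\le y).\tag{5}$$
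Put $d_b=|q_b-\bar q|$ if $q_b\le y$, and $d_b=0$ otherwise. We claim that
$$|q_b-y|\le d_b+\theta|m-y|,\qquad \sum_b\sqrt{v_b/u_b}\ e^{-J_b(q_b)}\ge(1+\theta)^{-1/2}e^{-J(\bar q)}.\tag{6}$$

(i) Suppose $m\ge y$. Then $\bar q=y$. If $q_b>y$, stationarity gives
$$q_b-y\le q_b-y_b=\frac{u_b}\tau(m-q_b)\le\theta(m-y).$$
This proves the first claim. For the second, note that $q_{b^+}\ge y$, so $v_{b^+}/u_{b^+}\ge1/(1+\theta)$. Also $J_{b^+}(q_{b^+})\le J_{b^+}(y)=J(\bar q)$.

(ii) Suppose $m<y$. Then $\bar q<y$ is the global minimizer of $J$, and every $q_b\le\bar q$. Stationarity gives $(\bar q-m)/\tau\ge(y-\bar q)/u$, so $y-\bar q\le\theta(y-m)$. This proves the first claim. Let $I=\{b:y_b>\bar q\}$ and $S=\sum_{b\in I}1/u_b\ge1/u$. For $b\in I$ we have $q_b=\bar q$, $J_b(q_b)=J(\bar q)$ and $1/v_b=S+1/\tau$. The second claim follows from
$$\sum_{b\in I}\sqrt{v_b/u_b}\ \ge\ \Big(\frac S{S+1/\tau}\Big)^{1/2}\ge(1+\theta)^{-1/2}.$$

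Since $v_b\le u_b$, (5) and (6) imply $\omega_b\le\sqrt{1+\theta}\,e^{-d_b^2/2u}$. This is trivial when $d_b=0$. By Jensen's inequality,
$$\sum_b\omega_b\frac{d_b^2}{2u}\le\log\sum_b\omega_be^{d_b^2/2u}\le\log A+\frac\theta2 .$$
Minkowski's inequality and (6) then give
$$\Big(\sum_b\omega_b\big(v_b+(q_b-y)^2\big)\Big)^{1/2}\le\sqrt{u(\kappa^2+\theta)}+\theta|m-y|\le\rho .\qquad∎$$

## B Proofs of the Main Results

### B.1 Theorem 1 and Corollary 1

The proof uses only (1) and the bounds $|m_\nu-y|\le\rho$ and $0\le v_\nu\le\rho^2$. We begin with three observations.

First, if $u\le w/5$, then
$$m'=(1-\beta)m+\beta(y+e)\qquad\text{with }\beta\in[0,1],\ |e|\le\tfrac32\kappa\sqrt u.\tag{7}$$
Indeed, we can write $m_\nu-y=\theta'(y-m)+e'$ with $|\theta'|\le\theta\le1/5$ and $|e'|\le\frac65\kappa\sqrt u$. Take $e=e'/(1+\theta')$ and $\beta=\alpha(1+\theta')\le(v+u)/\tau\le1$.

Second, suppose that $\bar\sigma_t\le\sigma$ for $T\le t<T'$, where $\sigma^2\le w/5$. Then
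$$\|\mu_t\|\le D:=B_T+\frac{3\kappa\sigma}{2(1-\gamma)}\qquad(T\le t\le T').\tag{8}$$
This follows from (7) by induction, because $R+\gamma D+\frac32\kappa\sigma\le D$.

Third, (1) gives
$$v_\nu\le\tau/2\quad\Longrightarrow\quad v'\le v-\frac{v^2}{2(v+w)}.\tag{9}$$
If this applies at all but finitely many visits to a pair, the variance of that pair tends to zero.

**(b) implies (a).** Let $\Lambda_T\le1/16$ and $\sigma=\bar\sigma_T$. Then $\kappa\sigma\le16^{-1/3}\sigma_w<0.4\,\sigma_w$ and $2\sigma^2D/w\le3\Lambda_T\sigma_w$. As long as $\bar\sigma_t\le\sigma$, (8) gives $|m-y|\le2D$, and $\theta\le\sigma^2/w\le0.16$. Hence
$$\rho\le(1.16\cdot0.4+3/16)\,\sigma_w<0.7\,\sigma_w .$$
So $v_\nu\le w/2$, and the updated variance decreases. By induction, (9) applies at every time $t\ge T$.

**(a) implies (b).** By (8) the means are bounded, so $\Lambda_t\to0$.

**(a) implies (c).** The means are bounded, so $\rho=O(\bar\sigma_t)$. From (1),
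$$\frac1{v'}-\frac1v=\frac{1-v_\nu/\tau}{w+\alpha v_\nu}=\frac1w+O(\bar\sigma_t^2).\tag{10}$$
Summing over visits gives $N_t(s,a)\sigma_t^2(s,a)\to w$.

Fix a pair with visit times $t_1<t_2<\cdots$. The value $\alpha_n$ of $\alpha$ at its $n$th visit satisfies $n\alpha_n\to1$. Put $\Delta_t=\mu_t-Q^*$, and let $x_n$ be the error at this pair after $n$ visits. At time $t_n$, write $y-Q^*(s,a)=\xi_n+h_n$, where
$$\xi_n=r+\gamma\max_bQ^*(s',b)-Q^*(s,a),\qquad|h_n|\le\gamma\|\Delta_{t_n}\| .$$
The $\xi_n$ are independent, identically distributed, bounded and centered. Since all terms are bounded, multiplying the mean update by $n$ gives
$$nx_n=(n-1)x_{n-1}+\xi_n+h_n+e_n,\qquad e_n=O\big(\bar\sigma_{t_n}+|n\alpha_n-1|\big)\to0 .$$
Consequently, with $n=N_t(s,a)\ge1$,
$$|\Delta_t(s,a)|\le\frac\gamma n\sum_{k\le n}\|\Delta_{t_k}\|+\Big|\frac1n\sum_{k\le n}(\xi_k+e_k)\Big| .\tag{11}$$
The strong law of large numbers yields $\limsup\|\Delta_t\|\le\gamma\limsup\|\Delta_t\|<\infty$. Thus $\Delta_t\to0$. Clearly (c) implies (a), so (i) is proved.

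**Part (ii).** The first assertion follows from (i). In an acyclic MDP, we show by backward induction over the states that each mean is bounded and each variance tends to zero.

Suppose this holds at all successors of a pair. Along the visits to that pair, $y$ is bounded and $u\to0$. By (7), $m$ is bounded. Hence $\rho\to0$, and (9) eventually applies. This completes the induction and proves (a).

**Part (iii).** We have $\alpha=\alpha^+(1+u_{b^+}/\tau)$ and $m_\nu=y+O(\bar\sigma_t)$. Substitution in (1) gives the first assertion.

Now assume positive limiting frequencies. Then $\bar\sigma_t^2=O(1/t)$, and $t_k\sim k/\pi$, where $\pi$ is the frequency of the fixed pair. By (10), $n\alpha_n=1+O(n^{-1}\log n)$, so $e_n=O(n^{-1/2})$. By the law of the iterated logarithm, the last term of (11) is $o(t^{-\eta})$. Also
$$\frac1n\sum_{k\le n}(t_k+1)^{-\eta}\sim\frac{t^{-\eta}}{1-\eta}.$$
With $G_t=\max_{j\le t}(j+1)^\eta\|\Delta_j\|$, (11) becomes
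$$(t+1)^\eta\|\Delta_t\|\le\Big(\frac\gamma{1-\eta}+o(1)\Big)G_{t-1}+o(1).$$
Since $\gamma/(1-\eta)<1$, the sequence $G_t$ is bounded.

**Corollary 1.** The cap preserves the bounds used above and makes (9) apply at every step. So (a) holds, and (c) and (iii) follow as before. Since $\rho\to0$, the cap is eventually inactive. ∎

### B.2 Theorem 2

Use the first MDP of Section 5. Rescaling all means and standard deviations, we may assume $w=1$.

Call the pair leading from state $0$ to state $1$ the *probe*, and write $(z,\varepsilon)$ for its mean and variance. The other $K+1$ pairs will share a belief $(m,v)$. We call $(m,v,z,\varepsilon)$ a *configuration*.

The schedule uses two operations. One is an update of the probe. The other is a *sweep*, which updates the $K$ pairs at state $1$ and then the self-loop. All updates in a sweep have the same inputs, so these pairs keep a common belief. It is given by (1) with
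$$M=\max\big(\gamma z+\gamma\sqrt\varepsilon\,Z',\ \gamma m+\gamma\sqrt v\,Z\big),$$
where $Z$ and $Z'$ are independent standard normals. By dominated convergence, the sweep is a continuous map on $\{v>0,\ \varepsilon\ge0\}$.

Let $\Phi$ be the standard normal distribution function. Let $g_K$ be the expected maximum of $K$ independent standard normals, so that $g_K\to\infty$. In this proof,
$$\tau=v+1,\quad\alpha=v/\tau,\quad u=\gamma^2v,\quad\lambda=\frac u{u+\tau}<\frac12,\quad d=(1-\gamma)m,$$
$$h(m,v)=\gamma m+(g_K+1)\sqrt u+1 .$$

**Lemma 4.** *Fix $(m,v)$. A probe update has the form $z'=z+\beta(\zeta_\varepsilon-z)$, where $0<\beta\le\varepsilon/(1+\varepsilon)$, the number $\zeta_\varepsilon$ does not depend on $z$, and*
$$|\zeta_\varepsilon-\gamma m-g_K\sqrt u|\le\sqrt{u+1+\varepsilon}\qquad(\varepsilon\ge0).$$
*Under repeated probe updates, $\varepsilon$ decreases to $0$ and $z\to\zeta_0$.*

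*Proof.* If $X$ has a smooth density $e^{-U}$ with $U''\ge c>0$ and mode $\zeta$, integration by parts gives
$$c\,\mathbb E(X-\zeta)^2\le\mathbb E[(X-\zeta)U'(X)]=1.\tag{12}$$
The target of the probe is a maximum of $K$ independent $\mathcal N(\gamma m,u)$ variables. Since $\Phi$ is log-concave, its negative log-density has second derivative at least $1/u$. Put $\tau_\varepsilon=1+\varepsilon$. By (12), its tilted law has variance $v_\nu\le(1/u+1/\tau_\varepsilon)^{-1}$.

Let $\ell_\varepsilon$ be the log-density of the target plus independent $\mathcal N(0,\tau_\varepsilon)$ noise. Differentiation gives Tweedie's formulas $\ell_\varepsilon'(z)=(m_\nu-z)/\tau_\varepsilon$ and $\ell_\varepsilon''(z)=(v_\nu-\tau_\varepsilon)/\tau_\varepsilon^2$. Therefore
$$z'=z+\varepsilon\ell_\varepsilon'(z),\qquad\varepsilon'=\varepsilon+\varepsilon^2\ell_\varepsilon''(z),\qquad\frac1{u+\tau_\varepsilon}\le-\ell_\varepsilon''\le\frac1{\tau_\varepsilon}.$$
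Let $\zeta_\varepsilon$ maximize $\ell_\varepsilon$. The stated form of the update follows, with $\varepsilon/(u+\tau_\varepsilon)\le\beta\le\varepsilon/\tau_\varepsilon$. The bound on $\zeta_\varepsilon$ follows from (12) applied to $e^{\ell_\varepsilon}$, whose mean is $\gamma m+g_K\sqrt u$.

The variance recursion gives $\varepsilon\downarrow0$ and $1/\varepsilon'\le1/\varepsilon+1$, so $\sum\beta=\infty$. Finally, $|\zeta_\varepsilon-\zeta_0|\le(u+\tau_\varepsilon)|\ell'_\varepsilon(\zeta_0)|\to0$. Hence $z\to\zeta_0$. ∎

**Lemma 5.** *Suppose $m>0$ and $\lambda d^2\ge18\tau$. Consider a sweep with $\varepsilon=0$ and $\gamma z=\gamma m+\chi d$, where $0\le\chi\le2\lambda/3$. Then*
$$\gamma m\le m_\nu\le\gamma m+\lambda d+\sqrt u\le m .$$
*Moreover, $v_\nu\le3u$ at $\chi=0$, and $v_\nu\ge(\lambda d/6)^2$ for some $\chi$ in this interval.*

*Proof.* Put $c=\gamma m+\lambda d$ and $x=\lambda d^2/\tau\ge18$. The law $\nu$ is a mixture of an atom at $\gamma z$ and of $\mathcal N(c,\lambda\tau)$ conditioned on $(\gamma z,\infty)$. Their unnormalized masses are
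$$p_1=\Phi\Big(\frac{\chi d}{\sqrt u}\Big)e^{-(1-\chi)^2d^2/2\tau},\qquad p_2=\sqrt{1-\lambda}\ \Phi\Big(\frac{c-\gamma z}{\sqrt{\lambda\tau}}\Big)e^{-(1-\lambda)d^2/2\tau}.$$
Both factors $\Phi$ lie in $[1/2,1]$. The conditioned normal has mean in $[c,c+\sqrt{\lambda\tau}]$, and its second moment about $c$ is at most $2\lambda\tau$. The bounds on $m_\nu$ follow, because $\lambda\tau\le u\le\tau\le d^2/36$.

At $\chi=0$ we have $p_1/p_2\le\sqrt2\,e^{-x/2}<1$. Taking the second moment about $c$ gives
$$v_\nu\le\lambda\tau\big(\sqrt2\,xe^{-x/2}+2\big)\le3u .$$
At $\chi=2\lambda/3$ we have $(1-\lambda)-(1-\chi)^2\ge\lambda/9$, so $p_1/p_2\ge\frac12e^{x/18}>1$. Thus $p_1=p_2$ at some intermediate $\chi$. There the two component means differ by at least $\lambda d/3$, and so $v_\nu\ge(\lambda d/6)^2$. ∎

**Approachable triples.** Given a set of starting configurations, call $(m,v,z)$ with $v>0$ *approachable* if $(m,v,z,0)$ is a limit of configurations reachable by finitely many operations. By continuity, a sweep with $\varepsilon=0$ preserves approachability.

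If $(m,v,z)$ is approachable, so is $(m,v,\tilde z)$ whenever $h(m,v)<\tilde z<z$. To see this, start from a reachable configuration close to $(m,v,z,0)$. By Lemma 4, the modes $\zeta_\varepsilon$ are bounded and stay below $\tilde z$ by a fixed margin. Probe updates therefore carry $z$ past $\tilde z$ in steps of size $O(\varepsilon)$, and we stop at the first crossing.

Call a triple *ready* if
$$h(m,v)<m,\qquad\lambda d^2\ge18\tau,\qquad\gamma z\ge\gamma m+\tfrac23\lambda d.\tag{13}$$
From an approachable ready triple we can lower $z$ and then sweep. Hence the outcome $(m^+,v^+,z^+)$ of every sweep in Lemma 5 is approachable, and $z^+\ge m$.

Set $L=10^5/(\gamma^2(1-\gamma))$. If a ready triple has $v\ge1/100$, then $\alpha\ge1/101$ and $\lambda\ge\gamma^2/102$. Choosing the sweep with $v_\nu\ge(\lambda d/6)^2$ gives $\sqrt{v^+}\ge\alpha\lambda d/6$, and therefore
$$0<\gamma m\le m^+\le m<L\sqrt{v^+}.\tag{14}$$

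**The growth cycle.** Define $\delta>0$ by $\delta^2=\mathbb E[Z-\gamma^2g_K/2]_+^2$. Then $\delta<1$, and $\delta\to0$ as $K\to\infty$. Call a configuration *wide* if
$$|m|<L\sqrt v\qquad\text{and}\qquad v>\delta^{-2}.$$
In this step, $o(\cdot)$ refers to $K\to\infty$, uniformly over wide configurations.

Start from a wide configuration and update the probe once, which preserves wideness. By Lemma 4, the triple $(m,v,\zeta_0)$ is approachable from the result, and
$$\gamma\zeta_0=(1+o(1))\,\gamma^2g_K\sqrt v .$$
Consider the sweep at this triple. For large $K$ we have $m<\gamma\zeta_0$ and
$$0\le M-\gamma\zeta_0\le\sqrt v\,[Z-\gamma^2g_K/2]_+ .$$
The tilting weight decreases on $[\gamma\zeta_0,\infty)$, so $\int(q-\gamma\zeta_0)^2\,\nu(dq)\le\delta^2v$. By (1), the resulting belief $(m_1,v_1)$ satisfies
$$m_1=(1+o(1))\,\gamma\zeta_0,\qquad\tfrac12\le v_1\le1+\delta^2v\le2\delta^2v .$$

In particular $g_K\sqrt{v_1}=o(m_1)$, and the new value of $\lambda$ lies in $[\gamma^2/4,1/2]$. The three conditions (13) follow for $(m_1,v_1,\zeta_0)$ when $K$ is large, because
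$$h(m_1,v_1)=(\gamma+o(1))m_1,\qquad v_1+1=o(m_1^2),\qquad\gamma+\tfrac13(1-\gamma)<1 .$$
Apply (14). Since $m_1/\sqrt v\to\infty$, for large $K$ we obtain an approachable triple whose common belief satisfies
$$\sqrt v<m_2<L\sqrt{v_2},\qquad v_2>4v .$$
These inequalities are strict, so they also hold at an actual configuration reached in finitely many operations. That configuration is wide.

Fix such a $K$ and repeat the cycle. Each cycle contains a probe update and a sweep, so every pair is visited infinitely often. The means and variances at the ends of the cycles tend to infinity.

**Reaching a wide configuration.** If $\sigma_0>1/\delta$, the common prior $\mathcal N(0,\sigma_0^2)$ is already wide. Taking $C>1/\delta$ proves the last sentence of the theorem.

Otherwise $\sigma_0^2B\ge C-\delta^{-3}$. Put $v_0=\min(\sigma_0^2,1/100)\ge\delta^2\sigma_0^2/100$, and take the starting configurations $(\gamma B,v_0,B,\varepsilon)$ with $0<\varepsilon\le\sigma_0^2$. Consider the conditions
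$$v\le1/50,\qquad vm\ge C',\qquad\gamma z\ge\gamma m+\tfrac23\lambda d.\tag{15}$$
They imply $m\ge50C'$ and $\gamma^2v/2\le\lambda\le\gamma^2v$. Choose $C'=C'(\gamma,K)$ so large that they also imply $h(m,v)<m$ and $\lambda d\ge12$. Then $d\ge600$, and every triple satisfying (15) is ready. For $C$ large enough, the initial triple $(\gamma B,v_0,B)$ satisfies (15).

Suppose an approachable triple satisfies (15) with $v<1/100$. By Lemma 5 and continuity in $\chi$, some sweep has $v_\nu=\tau+2\tau^2\in(3,4)$. For this sweep, (1) and Lemma 5 give
$$v^+=v+2v^2,\qquad0.9\,vd\le m-m^+\le vd .$$
Consequently $v^+\le1/50$ and $v^+m^+\ge(1+2v)(1-v)\,vm\ge C'$. Since $\lambda^+\le1.02\,\gamma^2v$ and $d^+\le d$,
$$\gamma m^++\tfrac23\lambda^+d^+\le\gamma m-0.9\,\gamma vd+0.68\,\gamma^2vd\le\gamma m\le\gamma z^+ .$$
Thus (15) is preserved, and after finitely many steps $v\ge1/100$.

Now (14) gives $0<m^+<L\sqrt{v^+}$ and $\sqrt{v^+}>50C'/L$. We may assume that $C'$ was chosen with $50C'/L>1/\delta$. Wideness is an open condition, so a wide configuration is reachable from one of the starting priors. ∎

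### B.3 Proposition 1

Use the second MDP of Section 5. The updates at $s_1$ are conjugate, so their means tend to $0$ and $-c$ and their variances tend to zero. Fix a pair at $s_0$; all sums below run over its visits. Then $u\to0$, and eventually $|y_b-r|\le1/3$ for both $b$.

By stationarity in (3), $q_b=m+\beta_b(\bar y_b-m)$ and $v_b=(1-\beta_b)v$. Here $\bar y_b$ lies between $y_1$ and $y_2$, and $v/(v+w+u)\le\beta_b<1$. With $\beta=\omega_1\beta_1+\omega_2\beta_2$, it follows that
$$m'-m=\beta(\bar y-m),\qquad v'\ge(1-\beta)v,\qquad\frac v{v+w+u}\le\beta<1,$$
for some $\bar y$ between $y_1$ and $y_2$. Necessarily $\sum\beta=\infty$. Otherwise $v$ would be bounded away from zero, and then so would $\beta$.

Work on the event $m\to0$. Eventually $r(y_b-m)\in[1/2,3/2]$ for both $b$. Hence $\sum|m'-m|=\infty$. Also $\beta\to0$, and therefore $v\to0$. There are two kinds of late visits.

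(i) Suppose $r=-1$. The last term in (3) can only raise the minimizer, so $q_b-m\ge-\frac32\alpha$.

(ii) Suppose $r=1$. If $q_b$ is at least the other action's target mean, then $q_b-m\ge1/2$. If not, the last term in (3) is active and $\beta_b\ge v/(v+u)$. In both cases $q_b-m\ge\frac12v/(v+u)$, which is at least $4\alpha$ once $v+u\le w/8$.

Thus eventually $m'-m\ge\alpha(1+3r)$.

If $\sum\alpha<\infty$, the negative increments of $m$ are summable. Convergence of $m$ then contradicts $\sum|m'-m|=\infty$. If $\sum\alpha=\infty$, the martingale strong law gives $\sum\alpha r=o(\sum\alpha)$ almost surely, since $\alpha\in(0,1)$ is fixed before $r$ is drawn. Then $m\to\infty$, again a contradiction. So $\Pr(m\to0)=0$.

For the last assertion, take $c=0$ and the common prior $\mathcal N(0,\sigma_0^2)$. Visit the four pairs cyclically, with the two pairs at $s_1$ consecutive. At every update at $s_0$ we have $y_1=y_2=r$ and $u_1=u_2=u$, so the two mixture components coincide.

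By induction $m\in(-1,1)$, and the update is a Gaussian update on the observation $r$ with precision
$$\frac1{u+w}+\frac{\mathbf 1\{r=1\}}u .$$
Hence $v\to0$. After $n$ visits, the total precision on the rewards $-1$ is at most $n/w$. The total on the rewards $+1$, divided by $n$, tends to infinity almost surely. Therefore $m\to1$. ∎

### B.4 Theorem 3

Algorithm 1 satisfies (1) by definition and (2) by Lemma 3. Section B.1 therefore applies without change.

Suppose now that $\sigma_w\ge B_0$. Each $q_b$ is a convex combination of $m$ and the $y_c$. By induction, all means and all $q_b$ lie in $[-B_0,B_0]$. Since $v_b\le u\tau/(u+\tau)$, we have $v_\nu\le u\tau/(u+\tau)+w$. Then (1) gives
$$v'\le\frac{v(w+u)}{v+w+u}+\frac{v^2w}{(v+w)^2}.$$
The right side increases in $v$ and $u$, so $v'\le F(\bar\sigma_t^2)$, where
$$F(x)=x-\frac{x^2}{2x+w}+\frac{x^2w}{(x+w)^2}.$$
The function $F$ is continuous and increasing. It satisfies $F(x)<x$ for $x>0$, because $(x+w)^2>w(2x+w)$.

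Thus $\bar\sigma_t$ is nonincreasing. Once every pair has been updated after a time $T$, the largest variance is at most $F(\bar\sigma_T^2)$. The iterates of $F$ tend to zero, so (a) holds, and with it (b) and (c). ∎
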